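# Horizon-Free Statistical Model Checking of PCTL on Markov Decision Processes via Relative-Error Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to check a Probabilistic Computation Tree Logic (PCTL) specification on a Markov decision process with known topology and unknown transition probabilities. We give a sequential algorithm for the full logic. Its expected sample count is polynomial in the size of the model, the inverse of the smallest transition probability, and the inverse of the margin by which the specification holds or fails. Given the margin, the bound does not depend on the time horizons, nesting depth or length of the specification. The main tool is a sharp perturbation inequality for optimal satisfaction probabilities that holds for all horizons at once. We also prove a worst-case lower bound that matches up to logarithmic factors.

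## I. Introduction

Requirements on probabilistic systems, such as reaching a goal safely before a deadline, are commonly written in Probabilistic Computation Tree Logic (PCTL) [2]. When the system is a Markov decision process (MDP) with unknown transition probabilities, such requirements must be checked from samples. This is statistical model checking (SMC), and its main cost is the number of samples.

Wang, Roohi, West, Viswanathan and Dullerud [1] consider non-nested PCTL formulas on MDPs whose topology is known and whose state-action pairs can be sampled freely. Their main theorems assert almost sure termination and bounded error when the optimal probability differs from the threshold. They give no bound on the number of samples. Related methods estimate reachability probabilities from confidence regions for the transitions [3], [4]. Most recently, Kueffner et al. [5] constructed efficient regions that remain valid under adaptive stopping, and proved almost sure termination.

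Sample bounds from reinforcement learning typically involve a time scale. For a horizon $T$, the number of sampled transitions grows at least linearly in $T$, even when the number of episodes does not [6], [7]. For unbounded specifications, trajectory-based methods depend on a recurrence time or an expected distance [8], [9], which can be exponential in the number $n$ of states.

The closest earlier results are the perturbation bounds of Solan [10] and Chatterjee [11]. In the form given in [11], relative errors $\varepsilon$ in the transition probabilities change discounted and parity values by at most $(1+\varepsilon)^{2n}-1$. With Chernoff bounds, this already gives $O(n^3|A|\ln(n|A|/\delta)/(q\Delta^2))$ samples for *unbounded* formulas. Here $A$ is the action set, $q$ the smallest positive transition probability, $\Delta$ the distance to the threshold, and $\delta$ the error probability. For Markov chains, Bazille et al. [12] give learning guarantees that are uniform over CTL. None of these results covers time bounds, and unrolling a horizon $T$ replaces $n$ by $nT$.

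In this work, we remove the dependence on time and determine the resulting sample complexity.

1. We show that relative errors $\varepsilon$ change $\ln\ln\frac1{1-V}$ by $O(n\varepsilon)$, where $V$ is the optimal probability of an until formula with *any* horizon. The inequality is sharp (Theorem 1).
2. We check an arbitrary PCTL formula with
$$O\Big(\frac{n^2|A|}{q\gamma^2}\Big(n\ln(|A|d)+\ln\frac1\delta+\ln\ln\frac4\gamma\Big)\Big)$$
expected samples, where $d$ is the largest number of successors of a state-action pair and $\gamma\ge\Delta$ is a margin. The algorithm knows neither $q$ nor $\gamma$ (Theorem 2). For unbounded formulas, this also lowers the coefficient of $\ln(1/\delta)$ above by a factor $n$.
3. We prove that every algorithm needs $\Omega\big(n^2|A|(n+\ln\frac1\delta)/(q\gamma^2)\big)$ samples in the worst case. The same holds for a single reachability formula if a feasible memoryless policy must be returned (Theorem 3).

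Section II fixes the setting. Section III proves the perturbation inequality, and Section IV turns it into an algorithm. Section V contains the lower bounds, and Section VI concludes.

## II. Preliminaries and Problem Formulation

We write $[N]=\{1,\dots,N\}$ and $x^\pm=\max\{\pm x,0\}$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### A. Markov Decision Process

**Definition 1.** A labeled MDP consists of a set $S$ of $n$ states, a nonempty finite set $A(s)\subseteq A$ of actions for each state, transition probabilities $P(s,a,s')$, and a labeling of the states by atomic propositions. Its *topology* is the family of sets $\mathrm{Post}(s,a)=\{s':P(s,a,s')>0\}$.

A *policy* chooses an action from the history, and is *memoryless* if it is a function of the current state. Let $q(s,a)$ be the smallest positive entry of $P(s,a,\cdot)$, and set
$$d=\max_{s,a}|\mathrm{Post}(s,a)|,\qquad q=\min_{s,a}q(s,a),\qquad R=\sum_{s,a}\frac1{q(s,a)}\le\frac{n|A|}q .$$

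### B. Probabilistic Computation Tree Logic

**Definition 2.** State formulas $\phi$ and path formulas $\psi$ are given by
$$\phi::=\mathsf a\mid\neg\phi\mid\phi_1\wedge\phi_2\mid\mathbf P^{\mathrm{opt}}_{\rhd p}(\psi),\qquad \psi::=\mathbf X\phi\mid\phi_1\mathbf U_T\phi_2,$$
where $\mathsf a$ is atomic, $\mathrm{opt}\in\{\max,\min\}$, $\rhd\in\{>,\ge\}$, $p\in[0,1]$ and $T\in\mathbb N\cup\{\infty\}$.

A path satisfies $\mathbf X\phi$ if $\phi$ holds at time $1$. It satisfies $\phi_1\mathbf U_T\phi_2$ if $\phi_2$ holds at some finite time $i\le T$ and $\phi_1$ holds at all earlier times. A state $s$ satisfies $\mathbf P^{\mathrm{opt}}_{\rhd p}(\psi)$ if $V_P(s)\rhd p$, where $V_P(s)$ is the maximum or minimum over policies of the probability of $\psi$ from $s$.

This covers the logic of [1]. The comparisons $<$ and $\le$ arise by negation. A release formula is the complement of $\neg\phi_1\mathbf U_T\neg\phi_2$, so it is removed by exchanging $\max$ with $\min$, replacing $p$ by $1-p$, and reversing the comparison.

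An SMC algorithm is given the topology, the labels, a state $s_{\rm init}$, a formula $\phi$ and $\delta\in(0,1/2]$. A *sample* is an independent draw from $P(s,a,\cdot)$ for a pair $(s,a)$ of its choice. The algorithm must decide whether $s_{\rm init}\models\phi$, with error probability at most $\delta$.

## III. Non-Nested PCTL Specifications

In this section we compare satisfaction probabilities under two transition functions $P$ and $Q$ with the same topology. Define
$$K_s=\max_{a\in A(s)}\ \max_{s',s''\in\mathrm{Post}(s,a)}\frac{Q(s,a,s')\,P(s,a,s'')}{P(s,a,s')\,Q(s,a,s'')},\qquad D(P,Q)=\sum_{s\in S}\ln K_s .\tag{1}$$
Thus $\ln K_s\ge0$ is the largest Hilbert projective distance between corresponding distributions at $s$, and $D$ is symmetric.

We measure changes of a probability with the maps
$$g_r(v)=1-(1-v)^{\exp(r)},\qquad r\in\mathbb R .$$
Each $g_r$ is an increasing bijection of $[0,1]$, and
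$$g_r\circ g_{r'}=g_{r+r'},\qquad |g_r(v)-v|\le|r|/e,\qquad e^{-|r|}v\le g_r(v)\le e^{|r|}v.\tag{2}$$
The second property holds because $\partial_rg_r(v)$ has the form $xe^{-x}$ with $x\ge0$. The third follows from Bernoulli's inequality and the first.

Fix a formula $\mathsf a_1\mathbf U_T\mathsf a_2$. Let $S_1$ be the set of states labeled $\mathsf a_2$, let $S_0$ be the set of states with neither label, and let $C=S\setminus(S_0\cup S_1)$.

### A. Single Time Horizon

Jensen's inequality survives a change of measure if the function has a large enough kink at the mean.

**Lemma 1.** Let $w:S\to[0,1]$, let $c=\sum_{s'}P(s,a,s')w(s')$, and let $f:[0,1]\to[0,1]$ be nondecreasing. Suppose that $f$ is convex and, if $0<c<1$, that $f'(c+)\ge K_sf'(c-)$. Then
$$\sum_{s'}Q(s,a,s')f(w(s'))\ge f(c).$$
The reverse inequality holds if $f$ is concave and, when $0<c<1$, $f'(c-)\ge K_sf'(c+)$.

*Proof.* If $c\in\{0,1\}$, then $w=c$ on $\mathrm{Post}(s,a)$ and equality holds. Otherwise, write $\mathbb E_P$ and $\mathbb E_Q$ for averages over $s'$, and let $z=\mathbb E_P(w-c)^+=\mathbb E_P(w-c)^-$. By (1), there is $\alpha>0$ with $\alpha P(s,a,\cdot)\le Q(s,a,\cdot)\le\alpha K_sP(s,a,\cdot)$. Hence both numbers $\mathbb E_Q(w-c)^\pm$ lie in $[\alpha z,\alpha K_sz]$. For convex $f$,
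$$\begin{aligned}\mathbb E_Qf(w)-f(c)&\ge f'(c+)\,\mathbb E_Q(w-c)^+-f'(c-)\,\mathbb E_Q(w-c)^-\\&\ge\alpha z\big(f'(c+)-K_sf'(c-)\big)\ge0 .\end{aligned}$$
For concave $f$, the first inequality is reversed, and its right side is at most $\alpha z(K_sf'(c+)-f'(c-))\le0$. ∎

### B. Finite Time Horizon

Consider a policy $\pi$ that takes the action $\pi_h(s)$ when $h$ steps remain. Let $W_h(s)$ be the probability under $P$ that it *fails* to satisfy $\mathsf a_1\mathbf U_h\mathsf a_2$ from $s$. Then $W_h=0$ on $S_1$ and $W_h=1$ on $S_0$, while for $s\in C$,
$$W_0(s)=1,\qquad W_h(s)=\sum_{s'}P(s,\pi_h(s),s')\,W_{h-1}(s').\tag{3}$$
Define $\widetilde W_h$ in the same way from $Q$ and the same policy. We call $\pi$ *monotone for $P$* if $W_h\le W_{h-1}$ for all $h\ge1$.

We will apply Lemma 1 to a function that has a kink at each value $W_h(s)$. Each state contributes one kink, however often it is visited. The kinks move with $h$, and monotonicity ensures that this movement preserves the inequality.

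**Lemma 2.** If $\pi$ is monotone for $P$ and $K\ge\prod_{s\in C}K_s$, then for all $h$ and $s$,
$$W_h(s)^K\le\widetilde W_h(s)\le W_h(s)^{1/K}.$$

*Proof.* Fix $\sigma\in\{1,-1\}$. For $u,w\in(0,1]$, define
$$\beta_h(u)=\prod_{s\in C:\ W_h(s)<u}K_s^{\sigma},\qquad f_h(w)=\exp\Big(-\int_w^1\frac{\beta_h(u)}u\,du\Big),$$
and set $f_h(0)=0$. The function $f_h$ is continuous and increasing, with $f_h(1)=1$. On an interval where $\beta_h$ equals a constant $\beta$, it is a positive multiple of $w^\beta$. At any $c\in(0,1)$,
$$\frac{f_h'(c+)}{f_h'(c-)}=\prod_{s\in C:\ W_h(s)=c}K_s^\sigma .\tag{4}$$

First let $\sigma=1$. Then $1\le\beta_h\le K$. So $f_h(w)\ge w^K$, and $f_h$ is convex by (4). Monotonicity of $\pi$ gives $\beta_h\ge\beta_{h-1}$, and hence $f_h\le f_{h-1}$.

We show by induction that $\widetilde W_h(s)\ge f_h(W_h(s))$. If $h=0$ or $s\notin C$, the two sides are both $0$ or both $1$. Otherwise, with $a=\pi_h(s)$,
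$$\begin{aligned}\widetilde W_h(s)&\ge\sum_{s'}Q(s,a,s')f_{h-1}(W_{h-1}(s'))\\&\ge\sum_{s'}Q(s,a,s')f_h(W_{h-1}(s'))\ \ge\ f_h(W_h(s)).\end{aligned}\tag{5}$$
The last step is Lemma 1 with $w=W_{h-1}$. It applies because $c=W_h(s)$ by (3), so the product in (4) contains $K_s$. This proves the lower bound.

Now let $\sigma=-1$. Then $1/K\le\beta_h\le\beta_{h-1}\le1$. So $f_h$ is concave and $f_{h-1}(w)\le f_h(w)\le w^{1/K}$. The same induction, with all three inequalities in (5) reversed, gives $\widetilde W_h\le f_h(W_h)\le W_h^{1/K}$. ∎

For finite $T$, backward induction produces an optimal policy: $\pi_h(s)$ minimizes the sum in (3) if $\mathrm{opt}=\max$, and maximizes it if $\mathrm{opt}=\min$. This policy is monotone for $P$, since $W_1\le W_0$ and the Bellman operator preserves order.

### C. Infinite Time Horizon

For $T=\infty$, both the maximum and the minimum are attained by memoryless policies [2, Sec. 10.6]. A memoryless policy is monotone, because the events $\mathsf a_1\mathbf U_h\mathsf a_2$ increase with $h$. Their union is $\mathsf a_1\mathbf U_\infty\mathsf a_2$, so Lemma 2 passes to the limit.

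By a *$P$-optimal policy* we mean a backward induction policy for a finite horizon, and a memoryless optimal policy for the infinite horizon. The two cases combine as follows.

**Theorem 1.** Let $\psi$ be $\mathbf X\mathsf a$ or $\mathsf a_1\mathbf U_T\mathsf a_2$ with $T\le\infty$, and let $\mathrm{opt}\in\{\max,\min\}$. Let $\pi$ be $P$-optimal, and let $V_Q^\pi$ be its satisfaction probability under $Q$. If $D(P,Q)\le\rho$, then for every state $s$, both $V_Q(s)$ and $V_Q^\pi(s)$ lie in
$$\big[\,g_{-\rho}(V_P(s)),\ g_\rho(V_P(s))\,\big].$$

*Proof.* For until formulas, the claim about $V_Q^\pi$ is Lemma 2 with $K=e^\rho$. If $\mathrm{opt}=\max$, then $V_Q\ge V_Q^\pi\ge g_{-\rho}(V_P)$. If $\mathrm{opt}=\min$, then $V_Q\le V_Q^\pi\le g_\rho(V_P)$. In both cases, exchanging $P$ and $Q$ gives the other bound.

For $\mathbf X\mathsf a$, add a fresh copy $s^*$ of $s$. Take $C=\{s^*\}$, let $S_1$ be the original states labeled $\mathsf a$, and let $S_0$ be the other original states. The same argument applies with $T=1$, since $K_{s^*}=K_s\le e^\rho$. ∎

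**Remark 1.** The exponents in Lemma 2 are optimal. Fix $\lambda_1,\dots,\lambda_N\ge1$ with product $K$. Consider a chain that moves from $i\in[N]$ to $i+1$ with probability $\varepsilon$ under $P$ and $\lambda_i\varepsilon$ under $Q$, and otherwise returns to $1$. The goal is $N+1$. As $\varepsilon\to0$, we have $K_i\to\lambda_i$.

An attempt from state $1$ has length at least $1$ and mean length $1+O(\varepsilon)$. It succeeds with probability $\varepsilon^N$ under $P$ and $K\varepsilon^N$ under $Q$. So $\varepsilon^N$ times the hitting time is asymptotically exponential, with rate $1$ or $K$. For $T=\lfloor x\varepsilon^{-N}\rfloor$, we get $W_T(1)\to e^{-x}$ and $\widetilde W_T(1)\to e^{-Kx}$.

## IV. Nested PCTL Specifications

### A. Margin

To handle nesting, we shift every threshold in the unfavorable direction. Additive shifts are used for this purpose in robust PCTL model checking [13]. We use the shifts $g_r$.

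**Definition 3.** For $r\in\mathbb R$, let $\mathrm{Sat}^P_r(\mathsf a)$ be the set of states labeled $\mathsf a$, and let
$$\begin{aligned}\mathrm{Sat}^P_r(\neg\phi)&=S\setminus\mathrm{Sat}^P_{-r}(\phi),\\ \mathrm{Sat}^P_r(\phi_1\wedge\phi_2)&=\mathrm{Sat}^P_r(\phi_1)\cap\mathrm{Sat}^P_r(\phi_2),\\ \mathrm{Sat}^P_r\big(\mathbf P^{\mathrm{opt}}_{\rhd p}(\psi)\big)&=\{s:V_P(s)\rhd g_r(p)\}.\end{aligned}$$
In the last line, each operand $\phi_i$ of $\psi$ is interpreted as the set $\mathrm{Sat}^P_r(\phi_i)$. The case $r=0$ is the usual semantics.

**Lemma 3.** If $D(P,Q)\le\rho$, then $\mathrm{Sat}^P_{r+\rho}(\phi)\subseteq\mathrm{Sat}^Q_r(\phi)$ for every formula $\phi$ and every $r\in\mathbb R$.

*Proof.* We use induction on $\phi$, for all $r$ and both orders of $P,Q$. Atomic propositions and conjunctions are immediate. For $\neg\phi$, take complements in $\mathrm{Sat}^Q_{-r}(\phi)\subseteq\mathrm{Sat}^P_{-r-\rho}(\phi)$.

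For a probability operator, let $V_P$ and $V_Q$ be computed with the operand sets $\mathrm{Sat}^P_{r+\rho}(\phi_i)$. Let $V_Q'$ be computed with the sets $\mathrm{Sat}^Q_r(\phi_i)$, which contain them by induction. Next and until are monotone in their operands. So if $V_P(s)\rhd g_{r+\rho}(p)$, Theorem 1 and (2) give
$$V_Q'(s)\ge V_Q(s)\ge g_{-\rho}(V_P(s))\rhd g_r(p).\qquad∎$$

Taking $Q=P$ shows that $\mathrm{Sat}^P_r(\phi)$ shrinks as $r$ grows. The *margin* of $\phi$ is
$$\gamma=\sup\big\{r\in[0,1]:\ s_{\rm init}\in\mathrm{Sat}^P_r(\phi)\cup\mathrm{Sat}^P_r(\neg\phi)\big\}.$$

**Assumption 1.** The margin $\gamma$ is positive.

Suppose that every optimal probability in $\phi$ is at distance at least $\Delta$ from its threshold, at every state. By (2) and induction, $\mathrm{Sat}^P_r(\phi)=\mathrm{Sat}^P_0(\phi)$ for $|r|<e\Delta$. Hence $\gamma\ge\min\{1,e\Delta\}$. For a non-nested formula only $s_{\rm init}$ matters, so the assumption made in [1] implies Assumption 1.

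For a single probability operator with value $V>0$ and threshold $p>0$, (2) also gives $\gamma\ge\min\{1,|\ln(V/p)|\}$. Rare events therefore need only a relative gap.

### B. Sampling

We estimate $P$ with the exponential clock device of Huber [14], applied to all successors at once. Fix an integer $k$. For each pair $(s,a)$, draw samples until every state of $\mathrm{Post}(s,a)$ has appeared at least $k$ times. Start a clock at zero for this pair, and advance it before each draw by an independent exponential variable of mean $1$. Let $\tau(s,a,s')$ be the clock time at the $k$th appearance of $s'$, and set
$$\widehat P(s,a,s')=\frac{1/\tau(s,a,s')}{\sum_{s''\in\mathrm{Post}(s,a)}1/\tau(s,a,s'')},\qquad s'\in\mathrm{Post}(s,a).\tag{6}$$

**Lemma 4.** Let $r,\delta\in(0,1/2]$ and $\ell=n\ln(|A|d^2)+\ln(1/\delta)$. If $k\ge9n\ell/r^2$, then $D(P,\widehat P)\le r$ with probability at least $1-\delta$. The expected number of samples is at most $2kR$.

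*Proof.* By Poisson thinning, the appearances of the different successors form independent Poisson processes with rates $P(s,a,s')$. So the variables $G_{s,a,s'}=P(s,a,s')\tau(s,a,s')$ are independent and $\mathrm{Gamma}(k,1)$ distributed. By (1) and (6),
$$K_s=\max_{a,s',s''}G_{s,a,s''}/G_{s,a,s'} .$$
In particular, the $K_s$ are independent.

Let $\lambda=\lceil2\ell/r\rceil$. Since $\ell/r>1$, we have $\lambda\le3\ell/r$, and hence $k\ge3n\lambda/r\ge\lambda+2n\lambda/r$. For independent $\mathrm{Gamma}(k,1)$ variables $G$ and $G'$,
$$\mathbb E(G/G')^\lambda=\prod_{i=1}^\lambda\Big(1+\frac{2i-1}{k-i}\Big)\le\exp\frac{\lambda^2}{k-\lambda}\le\exp\frac{\lambda r}{2n}.$$
Bounding the maximum by a sum gives $\mathbb EK_s^\lambda\le|A|d^2e^{\lambda r/(2n)}$. By Markov's inequality,
$$\Pr[D(P,\widehat P)>r]\le e^{-\lambda r}\prod_s\mathbb EK_s^\lambda\le(|A|d^2)^ne^{-\lambda r/2}\le\delta .$$

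The number of draws at $(s,a)$ is independent of the clock increments. Its mean therefore equals the mean final clock time, which is at most $\mathbb E\max_{s'}G_{s,a,s'}/q(s,a)$. Since $\mathbb Ee^{G/2}=2^k$ and $k\ge72\ln d$, Jensen's inequality gives $\mathbb E\max_{s'}G_{s,a,s'}\le2\ln(d2^k)\le2k$. Summing over the pairs completes the proof. ∎

### C. Sequential Test

Since the margin is unknown, we halve the tolerance in each round. For $j\ge1$, let
$$r_j=2^{-j},\quad\delta_j=\frac{\delta}{j(j+1)},\quad\ell_j=n\ln(|A|d^2)+\ln\frac1{\delta_j},\quad k_j=\frac{9n\ell_j}{r_j^2}.$$
As in [1], the formula and its negation are tested together. The sets in Algorithm 1 are computed by ordinary numerical model checking of $\widehat P$.

> **Algorithm 1:** SMC of $s_{\rm init}\models\phi$
>
> **Require:** topology, labels, $s_{\rm init}$, $\phi$, $\delta$.
>
> For $j=1,2,\dots$:
> 1. Compute $\widehat P$ by (6) from fresh samples, with $k=\lceil k_j\rceil$.
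> 2. If $s_{\rm init}\in\mathrm{Sat}^{\widehat P}_{r_j}(\phi)$, return true.
> 3. If $s_{\rm init}\in\mathrm{Sat}^{\widehat P}_{r_j}(\neg\phi)$, return false.

**Theorem 2.** For every PCTL formula $\phi$, Algorithm 1 returns a wrong answer with probability at most $\delta$. Under Assumption 1, it stops almost surely and its expected number of samples is
$$O\Big(\frac{nR}{\gamma^2}\Big(n\ln(|A|d)+\ln\frac1\delta+\ln\ln\frac4\gamma\Big)\Big).\tag{7}$$
If $\phi$ is $\mathbf P^{\max}_{>p}(\psi)$ or $\mathbf P^{\min}_{<p}(\psi)$ with $\psi$ as in Theorem 1, the same error bound covers the following guarantee. When the answer is true, a $\widehat P$-optimal policy from the last round meets the threshold under $P$.

*Proof.* Call round $j$ *good* if $D(P,\widehat P)\le r_j$. By Lemma 4, all rounds are good with probability at least $1-\sum_j\delta_j=1-\delta$. In a good round, Lemma 3 gives $\mathrm{Sat}^{\widehat P}_{r_j}\subseteq\mathrm{Sat}^P_0$ for both $\phi$ and $\neg\phi$. Any answer in that round is thus correct.

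For the policy claim with $\mathbf P^{\max}_{>p}$, the answer true means $V_{\widehat P}(s_{\rm init})>g_{r_j}(p)$. In a good round, Theorem 1 then gives $V_P^\pi(s_{\rm init})>p$. The case $\mathbf P^{\min}_{<p}$ is symmetric.

Let $J$ be the first index with $2r_J<\gamma$. Then $J\ge2$ and $2^J\le4/\gamma$. For $j\ge J$, the state $s_{\rm init}$ lies in $\mathrm{Sat}^P_{2r_j}(\phi)\cup\mathrm{Sat}^P_{2r_j}(\neg\phi)$. By Lemma 3, the algorithm stops if such a round is good. The rounds are independent and $\delta_j\le1/12$ for $j\ge2$, so round $J+i$ is reached with probability at most $12^{-i}$. This proves termination.

If round $j$ is reached, its expected cost is at most $4k_jR$. We have $k_{j+1}\ge4k_j$ for all $j$. For $j\ge2$, we also have $k_{j+1}\le6k_j$, since $\ell_{j+1}-\ell_j\le\ln2$ and $\ell_j\ge\ln12$. The expected total cost is therefore at most
$$4k_JR\Big(\frac43+\sum_{i\ge1}\frac{6^i}{12^i}\Big)\le10k_JR\le\frac{1440\,nR\,\ell_J}{\gamma^2}.$$
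Since $J\le\log_2(4/\gamma)$, this gives (7). ∎

**Remark 2.** If a lower bound $\gamma$ on the margin is known, a single round with $r=\gamma/3$ and error $\delta$ suffices, answering arbitrarily if neither test succeeds. The term $\ln\ln(4/\gamma)$ then disappears. The same samples serve simultaneously for all formulas with margin at least $\gamma$.

**Remark 3.** A known lower bound $q$ on the positive probabilities can replace the topology. Begin round $j$ with $\lceil q^{-1}\ln(n^2|A|/\delta_j)\rceil$ samples of each pair, and ignore for that round any successor not seen among them. All successors are seen with probability at least $1-\delta_j$. After halving $\delta$, the proof of Theorem 2 applies with $d=n$ and $R=n|A|/q$.

**Remark 4.** Only the sample count is independent of the horizons. The computation on $\widehat P$ is not. For short horizons or very small $q$, horizon-dependent sample bounds such as [6] can be smaller than (7).

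## V. Lower Bounds

We now show that (7) is nearly optimal. Fix a topology, labels, a formula and numbers $q,\gamma,\delta$, all known to the algorithm. Call $P$ *admissible* if it has this topology, its positive entries are at least $q$, and the margin is at least $\gamma$. An algorithm, possibly adaptive and randomized, *has cost $B$* if on every admissible $P$ it errs with probability at most $\delta$ and draws at most $B$ samples in expectation.

Throughout this section,
$$N\ge48,\quad m\ge2,\quad q\le\tfrac14,\quad\gamma\le\tfrac1{100},\quad\delta\le\tfrac1{10},\quad b=1000\gamma/N .$$

### A. Hard Instances

The MDP is a race between two chains with restarts, adapted from the example of Haddad and Monmege [15]. It has $n=4N+3$, $|A|=m$ and $d=2$. For $i\in[N]$ and $\sigma\in\{\pm1\}$, the transitions are as follows.

- From $s_{\rm init}$, the process moves to $y_1$ or $v_1$, each with probability $1/2$.
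- At $y_i$, the policy chooses a *lane* $\sigma$ and moves to $u_{i,\sigma}$.
- At $u_{i,\sigma}$ there are $m$ actions. Each leads to $y_{i+1}$ with probability $q$, and otherwise to $s_{\rm init}$.
- From $v_i$, the process moves to $v_{i+1}$ with probability $qe^{0.995b}$, and otherwise to $s_{\rm init}$.
- The states $y_{N+1}$ and $v_{N+1}$ are absorbing, and only $y_{N+1}$ is labeled $\mathsf{goal}$.

Call this transition function $P_0$, and call the states $u_{i,\pm1}$ *layer $i$*. For $\theta\in\{\pm1\}^N$ and $\alpha\in[m]^N$, obtain $P_{\theta,\alpha}$ by raising $q$ to $qe^b$ at the *special* pair $(u_{i,\theta_i},\alpha_i)$ of each layer.

Suppose a memoryless policy uses a special pair in exactly $t$ layers. Its probability $V$ of reaching the goal satisfies
$$V/(1-V)=e^{b(t-0.995N)}.\tag{8}$$
Since $0.005bN=5\gamma$, we have $V\ge\frac12+\gamma$ if $t=N$, and $V\le\frac12-\gamma$ if $t\le0.99N$.

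We also need a code with large dual distance, a standard source of lower bounds in property testing [16]. Let $\mathcal I$ be a maximal family of subsets of $[N]$ that is closed under symmetric difference and whose nonempty members have more than $N/4$ elements. By maximality, the Hamming balls of radius $N/4$ around its members cover all subsets. By Hoeffding's inequality, each ball has at most $2^Ne^{-N/8}$ elements. Hence $|\mathcal I|\ge e^{N/8}$.

Let $\mathcal C$ be the set of $x\in\{\pm1\}^N$ with $\prod_{i\in I}x_i=1$ for all $I\in\mathcal I$. By orthogonality of characters,
$$\mathbf 1[x\in\mathcal C]=\frac1{|\mathcal I|}\sum_{I\in\mathcal I}\prod_{i\in I}x_i,\qquad|\mathcal C|=\frac{2^N}{|\mathcal I|}.\tag{9}$$
Call $\theta$ *far* if it differs from every $x\in\mathcal C$ in more than $N/100$ places. A ball of radius $N/100$ has at most $(100e)^{N/100}\le e^{N/16}$ elements. So a uniform $\theta$ is far with probability at least $1-e^{-N/16}\ge0.95$.

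Let $\mathsf{safe}_x$ label all states except $u_{i,-x_i}$, $i\in[N]$, and define
$$\phi_{\rm reach}=\mathbf P^{\max}_{>1/2}(\mathrm{true}\ \mathbf U_\infty\ \mathsf{goal}),\qquad\phi_{\rm code}=\bigvee_{x\in\mathcal C}\mathbf P^{\max}_{>1/2}(\mathsf{safe}_x\ \mathbf U_\infty\ \mathsf{goal}).$$
On $P_{\theta,\alpha}$, the optimal probability in the disjunct $x$ is given by (8) with $t=|\{i:x_i=\theta_i\}|$. Also, $\mathrm{Sat}_r$ turns disjunctions into unions. By (2), the following statements therefore hold with margin at least $\gamma$.

- On $P_0$, both formulas are false.
- On every $P_{\theta,\alpha}$, the formula $\phi_{\rm reach}$ is true.
- On $P_{\theta,\alpha}$, the formula $\phi_{\rm code}$ is true if $\theta\in\mathcal C$, and false if $\theta$ is far.

### B. Sample Cost

The *transcript* $H$ of an algorithm consists of its internal randomness and its samples. We use the change-of-measure identity from bandit theory [17], [18, Ch. 15]. It says that the relative entropy between the laws of $H$ under $P$ and $Q$ is
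$$\sum_{s,a}\mathbb E_P[\text{number of samples of }(s,a)]\cdot\mathrm{KL}\big(P(s,a,\cdot)\,\|\,Q(s,a,\cdot)\big),\tag{10}$$
provided the expected sample counts are finite. Write $\mathrm{kl}$ for the Bernoulli relative entropy. For one special pair,
$$\kappa:=\mathrm{kl}(q,qe^b)\le\frac{q^2(e^b-1)^2}{qe^b(1-qe^b)}\le8qb^2=\frac{8\cdot10^6\,q\gamma^2}{N^2}.\tag{11}$$

**Lemma 5.** Let $(\theta,\alpha)$ be uniform and let $\eta>0$. Suppose an algorithm never draws more than $\eta^3Nm/\kappa$ samples, and run it on $P_{\theta,\alpha}$. Then the $\theta_i$ are independent given $H$, and $\mu_i=\mathbb E[\theta_i\mid H]$ satisfies $\sum_i\mathbb E|\mu_i|\le2\eta N$.

*Proof.* The prior and the likelihood both factor over the layers, which gives independence.

Let $\nu=\eta^2m/\kappa$, and let $\nu_i$ be the number of samples in layer $i$. Fix $i$ and put $Z=\mathrm{sign}(\mu_i)\mathbf 1[\nu_i\le\nu]$. Then
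$$\mathbb E|\mu_i|=\mathbb E[\theta_i\,\mathrm{sign}(\mu_i)]\le\mathbb E[\theta_iZ]+\Pr[\nu_i>\nu].$$
The variable $Z$ is determined by the run that is halted just before $\nu_i$ would exceed $\nu$. Let $\nu_{\sigma,a}$ count the samples of $(u_{i,\sigma},a)$ in that run.

Condition on the parameters of the other layers. Write $\mathbb E_{\sigma,a}$ when $(\theta_i,\alpha_i)=(\sigma,a)$, and $\mathbb E_\emptyset$ when layer $i$ has no special pair. By (10), Pinsker's inequality and concavity of the square root,
$$\begin{aligned}\mathbb E[\theta_iZ]&=\frac1{2m}\sum_{\sigma,a}\sigma\big(\mathbb E_{\sigma,a}Z-\mathbb E_\emptyset Z\big)\\&\le\frac1{2m}\sum_{\sigma,a}\sqrt{2\kappa\,\mathbb E_\emptyset\nu_{\sigma,a}}\ \le\ \sqrt{\kappa\nu/m}=\eta .\end{aligned}$$
Finally, the sample limit allows at most $\eta N$ layers with $\nu_i>\nu$. Summing over $i$ gives the claim. ∎

**Theorem 3.** There is an absolute constant $c_0>0$ such that an algorithm of cost $B$ on the above topology obeys the following bounds.

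1. If it checks $\phi_{\rm reach}$ or $\phi_{\rm code}$, then $B\ge c_0\,n^2|A|\ln(1/\delta)/(q\gamma^2)$.
2. If it checks $\phi_{\rm reach}$ and must accompany the answer true by a memoryless policy that meets the threshold, then $B\ge c_0\,n^3|A|/(q\gamma^2)$.
3. If it checks $\phi_{\rm code}$, then $B\ge c_0\,n^3|A|/(q\gamma^2)$.

*Proof.* For part 1, take $\theta=(1,\dots,1)\in\mathcal C$. Let $\alpha_i$ be the action at $u_{i,1}$ with the fewest expected samples under $P_0$. These pairs receive at most $B/m$ expected samples in total. The correct answers on $P_0$ and $P_{\theta,\alpha}$ differ. By (10) and data processing,
$$\kappa B/m\ge\mathrm{kl}(\delta,1-\delta)=(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac12\ln\frac1\delta .$$
Now apply (11).

For parts 2 and 3, let $\eta=2^{-15}$. By (11), it suffices to rule out $10B\le\eta^3Nm/\kappa$, so assume this inequality. Halt the algorithm, with an arbitrary output, if it is about to exceed $10B$ samples. By Markov's inequality, the halted algorithm errs with probability at most $0.2$ on each admissible $P$. Draw $(\theta,\alpha)$ uniformly, so that Lemma 5 applies.

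In part 2, let $x$ list the lanes of the returned policy, with $x$ arbitrary if no policy is returned. By (8), a correct output has $\sum_i\theta_ix_i>0.99N$. Hence
$$0.8\cdot0.99N-0.2N\le\mathbb E\sum_i\theta_ix_i\le\sum_i\mathbb E|\mu_i|\le2\eta N,$$
which is a contradiction.

In part 3, the algorithm answers false with probability at least $0.95\cdot0.8=0.76$. The event $E=\{\sum_i|\mu_i|\le20\eta N\}$ has probability at least $0.9$. By Bayes' rule, (9) and conditional independence, the law of $H$ given $\theta\in\mathcal C$ has the density
$$\Lambda=\frac{\Pr[\theta\in\mathcal C\mid H]}{\Pr[\theta\in\mathcal C]}=\sum_{I\in\mathcal I}\prod_{i\in I}\mu_i$$
with respect to its unconditional law. On $E$, the inequality of arithmetic and geometric means gives, for each nonempty $I\in\mathcal I$,
$$\prod_{i\in I}|\mu_i|\le\Big(\frac{20\eta N}{|I|}\Big)^{|I|}\le(80\eta)^{|I|}\le2^{-8|I|}\le2^{-2N}.$$
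Thus $\Lambda\ge1-2^{-N}\ge1/2$ on $E$. Given $\theta\in\mathcal C$, the algorithm therefore answers false with probability at least $(0.76-0.1)/2>0.2$. This is a contradiction, because $\phi_{\rm code}$ is true on these instances. ∎

By Theorem 3 and Remark 2, the worst-case sample complexity of PCTL model checking in the above parameter range is
$$\frac{n^2|A|}{q\gamma^2}\Big(n+\ln\frac1\delta\Big)$$
up to a factor $O(\ln(|A|d))$. When $|A|$ and $d$ are bounded, it is determined up to a constant.

**Remark 5.** The lower bounds also hold for every finite horizon $T\ge2N$. Start at $y_1$, send failed attempts to $v_{N+1}$, and use the threshold $p=q^Ne^{0.995bN}$. Then $V/p$ equals the right side of (8). The margins follow from the last property in (2), and the rest of the proof is unchanged.

**Remark 6.** The formula $\phi_{\rm code}$ is exponentially long, which is allowed because (7) does not depend on the length. For a single until formula with no policy required, part 1 matches the upper bound when $\ln(1/\delta)\ge n\ln(|A|d)$. For larger $\delta$, this case has a gap of up to $n\ln(|A|d)$, which we have not closed.

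## VI. Conclusion

We proved a sharp bound, uniform in the time horizon, on the effect of relative errors in the transition probabilities on optimal satisfaction probabilities. It yields a sequential SMC algorithm for all of PCTL, whose sample bound depends on the formula only through its margin. This bound is optimal in the worst case up to logarithmic factors. The exact cost of checking a single until formula at moderate confidence, without returning a policy, remains open.
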